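\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\sr}{SR}
\DeclareMathOperator{\wt}{wt}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On Low-Rank Recovery and Sparse Recovery:\\ A Short Proof via Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
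Forbes and Shpilka proved that exact \textit{low-rank recovery} of matrices reduces to
\textit{sparse recovery} of vectors, over any field. If each anti-diagonal of an $n\times m$ matrix
of rank $\le r$ is measured by a suitable sparse-recovery scheme, then the matrix can be
reconstructed with one application of each scheme and $\cO(rnm)$ further operations.

We give a short proof of this theorem, with the same hypotheses and running time. Gaussian
elimination splits the unknown matrix into $r$ summands of rank $\le 1$. With the right pivots, the
next anti-diagonal of each summand can be guessed up to one error or two erasures. The decoder adds
the $r$ guesses and corrects the sum. It maintains no echelon form and no change of basis, and the
analysis rests on one lemma about a single elimination step.
\end{abstract}

\section{Introduction}

Consider the following game. A matrix $M$ of rank 1 is revealed one anti-diagonal at a time,
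beginning at the top left corner, and we must guess each anti-diagonal before it is shown. As long
as we have seen only zeros, we guess zeros. This is wrong in just one place, the first non-zero
entry $(a,b)$. From then on, we know that the rows before $a$ and the columns before $b$ vanish, and
the identity
\[M(i,j)=\frac{M(i,b)\,M(a,j)}{M(a,b)}\]
expresses each entry with $i>a$ and $j>b$ through entries already seen. Only the entries in row $a$
and column $b$ are left open. In the language of coding theory, each of our guesses has at most one
\textit{error} (a wrong value in an unknown place), or else at most two \textit{erasures} (missing
values in known places).

This paper shows that the main theorem of Forbes and Shpilka~\cite{FS12} follows by playing $r$
copies of this game at once. We first recall the setting of that theorem.

\subsection{Low-Rank Recovery and Compressed Sensing}

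In \textit{sparse recovery} one seeks a vector with few non-zero entries, given a small number of
linear measurements of it. In \textit{low-rank recovery} the unknown is a matrix of small rank.
Throughout, the measurements are fixed in advance and their values are exact.

Forbes and Shpilka came to these problems through black-box polynomial identity testing. They showed
that any sparse-recovery scheme, applied to each anti-diagonal, gives a low-rank-recovery scheme with
an efficient decoder. With Reed--Solomon parity checks, this recovers $n\times n$ matrices of rank
$\le r$ over large fields from fewer than $4nr$ explicit measurements.

\subsection{Rank-Metric Codes}

The matrices annihilated by a low-rank-recovery scheme form a code in the rank metric, and recovery
is syndrome decoding of this code. Codes with a Hamming-metric codeword on each anti-diagonal were
introduced by Roth~\cite{Roth91}, who bounded their distance (see also \cite[Appendix B]{FG15}). The
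theorem of~\cite{FS12} supplies a decoder. The only other decoder we know for these codes is a later
one of Roth~\cite{Roth18}, for maximum-distance separable codes on the anti-diagonals.

\subsection{Our Results}

Our contribution is a new proof, and a simpler decoder, for the following result. An
\textit{$s$-advice-sparse-recovery set} is a set of measurements that corrects $f$ erasures and $e$
errors whenever $f+2e\le 2s$ (Definition~\ref{def:advice}).

\begin{theorem*}[Theorem~\ref{thm:main}; Theorem 7.19 of~\cite{FS12}]
Let $m\ge n\ge r\ge1$. For $0\le k\le n+m-2$, let $\cR_k$ be a
$\min(r,k+1,n+m-k-1)$-advice-sparse-recovery set placed on the $k$-th anti-diagonal. Then
$\bigcup_k\cR_k$ determines every $n\times m$ matrix of rank $\le r$. If recovery from $\cR_k$ takes
time $\tau_k$, then the matrix can be found in time $\cO\big(rnm+\sum_k(\tau_k+n|\cR_k|)\big)$.
\end{theorem*}

\paragraph{Comparison with Earlier Proofs} The decoder of~\cite{FS12} transforms the unknown matrix
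until its next anti-diagonal is sparse. It builds a triangular matrix $L$ such that the known part
of $LM$ is in a partial echelon form. The proof shows that this form forces sparsity, restores the
form after each round, converts measurements of $M$ into measurements of $LM$, and controls the
support of $L$ to get the running time. This takes five lemmas, a separately analyzed subroutine and
a four-part loop invariant. The decoder of~\cite{Roth18}, as we recall it, likewise alternates
errors-and-erasures decoding with elementary operations on the partly decoded array. (We did not
have its full text at hand, so our itemized comparison is with~\cite{FS12}.)

Our proof fixes one additive decomposition of $M$ in advance and treats each summand separately. The
interaction between different pivots, which the echelon form serves to control, never has to be
analyzed. The only fact about rank that we use is that an elimination step lowers it, and the only
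inductive hypothesis is that the earlier anti-diagonals have been computed.

\subsection{Proof Overview}

\paragraph{The Decomposition} Let $M\ne0$ now have any rank, and let $c$ be an entry that is
non-zero and lies on the earliest possible anti-diagonal. The entries above $c$ and to its left
vanish. So the rank-1 matrix that agrees with $M$ on the row and column of $c$ has the block form
\[C=\begin{pmatrix}0&0&0\\0&c&\vec v^{\top}\\0&\vec u&\vec u\vec v^{\top}/c\end{pmatrix}.\]
Revealing $M$ by anti-diagonals therefore reveals $C$ and $M-C$ at the same pace. We play the opening
game on $C$ and repeat the construction on $M-C$, whose rank is smaller. Counting an error as two
erasures, each game costs at most $2$ per round. The sum of the $r$ guesses thus costs at most $2r$,
which is what the measurements can correct.

\paragraph{Sources of the Ideas} Decoding the anti-diagonals in order, with erasures at the rows and
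columns of earlier pivots, is taken from~\cite{FS12}. The step $M\mapsto M-C$ is classical: it is
Wedderburn's rank reduction~\cite{Wed34}, and is the basic step of cross
approximation~\cite{Beb00}. Pivots with only zeros to their upper left are standard in computing the
Bruhat decomposition~\cite{DPS17}. The count in which a pivot causes one wrong guess or spoils two
guesses also underlies the majority voting of Feng and Rao~\cite{FR93}, which Couvreur and
Pratihar~\cite{CP25} have applied in the rank metric. What we add is the observation that the
rank-1 summands can be computed and guessed one anti-diagonal at a time, so that the whole reduction
follows from the rank-1 case by addition.

\section{Notation}

Fix a field $\F$ and integers $m\ge n\ge1$. Matrices are $n\times m$ unless stated otherwise, indices
start at $0$, and $A(i,j)$ is an entry of $A$. We write $\la\cdot,\cdot\ra$ for the entrywise inner
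product of vectors or matrices, and $\supp(\vec x)$ for the set of non-zero coordinates of $\vec x$.

As in~\cite{FS12}, we shorten ``anti-diagonal'' to ``diagonal'' from here on. For $0\le k\le n+m-2$,
the \textbf{$k$-diagonal} $\Delta_k$ is the set of positions $(i,j)$ with $i+j=k$. It meets each row
and column at most once, and $|\Delta_k|=\min(n,k+1,n+m-k-1)$. The restriction of $A$ to $\Delta_k$
is the vector $A^{(k)}$. Its restrictions to the diagonals of index $<k$ and $\le k$ are $A^{(<k)}$
and $A^{(\le k)}$. The empty array $A^{(<0)}$ counts as zero.

Unknown vectors and matrices have entries in $\F$, while measurements may have entries in an
extension field. Operations on field elements and on indices have unit cost.

\section{Preliminaries}

We use the two notions of recovery from~\cite{FS12}.

\begin{definition}
A set $\cR$ of matrices is an \textbf{$r$-low-rank-recovery set} if the values
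$(\la M,R\ra)_{R\in\cR}$ determine $M$ among the matrices of rank $\le r$. A \textbf{recovery
algorithm} computes $M$ from these values.
\end{definition}

\begin{definition}\label{def:advice}
For a finite set $\Delta$, a vector $\vec x\in\F^\Delta$ and a set $S\subseteq\Delta$, let
\[\wt_S(\vec x)=|S|+2\,|\supp(\vec x)\setminus S|.\]
A set $\cV$ of vectors is an \textbf{$s$-advice-sparse-recovery set} if, for each $S$, the values
$(\la\vec x,\vec v\ra)_{\vec v\in\cV}$ determine $\vec x$ among the vectors with
$\wt_S(\vec x)\le2s$. A \textbf{recovery algorithm} computes $\vec x$ from these values and $S$.
\end{definition}

The condition $\wt_S(\vec x)\le 2s$ says that $\vec x$ has at most $s-|S|/2$ non-zero entries outside
$S$, which is how it is phrased in~\cite{FS12}. Clearly $\wt_S(\vec x)\le2|\Delta|$ always holds.
Further,
\begin{equation}\label{eq:subadd}
\wt_S(\vec x)\le\sum_t\wt_{S_t}(\vec x_t)
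\qquad\text{when }\vec x=\sum_t\vec x_t\text{ and }S=\bigcup_tS_t,
\end{equation}
since each element of $\supp(\vec x)\setminus S$ lies in some $\supp(\vec x_t)\setminus S_t$.

\subsection{Paper Outline}

Section~\ref{sec:lrr} proves the theorem. Section~\ref{sec:explicit}, which that proof does not use,
derives explicit schemes from it. Section~\ref{sec:discuss} has some closing remarks.

\section{Low-Rank Recovery of Matrices}\label{sec:lrr}

We first study one elimination step, and then apply it $r$ times.

\subsection{Splitting Off a Rank-1 Matrix}

\begin{definition}
The \textbf{pivot} of a matrix $A\ne0$ is the position $(a,b)$ of the topmost non-zero entry on its
first non-zero diagonal. The \textbf{cross} of $A$ is the matrix $C=C(A)$ with entries
\begin{equation}\label{eq:cross}
C(i,j)=\frac{A(i,b)\,A(a,j)}{A(a,b)}.
\end{equation}
We also set $C(0)=0$.
\end{definition}

The next lemma says that we can play the opening game on $C(A)$ while being shown only $A$.

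\begin{lemma}\label{lem:cross}
Let $A$ be any matrix, let $C=C(A)$, and let $0\le k\le n+m-2$.
\begin{enumerate}
\item\label{it:rank} If $A\ne0$, then $\rank(A-C)<\rank(A)$.
\item\label{it:compute} From $A^{(\le k)}$ one can compute $C^{(k)}$.
\item\label{it:guess} From $A^{(<k)}$ one can compute a guess $\vec p\in\F^{\Delta_k}$ and a set
$S\subseteq\Delta_k$ with $\wt_S(C^{(k)}-\vec p)\le2$.
\end{enumerate}
Both computations take $\cO(n)$ steps, provided the pivot is supplied whenever the given diagonals
are not all zero.
\end{lemma}
\begin{proof}
If $A\neq 0$, let $(a,b)$ be its pivot. The entries $A(i,b)$ with $i<a$ and $A(a,j)$ with $j<b$ lie on
earlier diagonals than the pivot, so they vanish. Hence
\begin{equation}\label{eq:quadrant}
C(i,j)=0\quad\text{unless $i\ge a$ and $j\ge b$.}
\end{equation}

\underline{\eqref{it:rank}:} Each row of $A-C$ is a row of $A$ minus a multiple of row $a$ of $A$, and
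is zero in column $b$. So the row space of $A-C$ is contained in that of $A$, and does not contain
row $a$ of $A$.

\underline{\eqref{it:compute}:} If $A^{(\le k)}=0$, then $A=0$ or $a+b>k$, and so $C^{(k)}=0$
by~\eqref{eq:quadrant}. Otherwise the pivot is known. For $(i,j)\in\Delta_k$ with $i\ge a$ and
$j\ge b$, the three entries of $A$ in~\eqref{eq:cross} belong to $A^{(\le k)}$. The other entries of
$C^{(k)}$ are zero.

\underline{\eqref{it:guess}:} If $A^{(<k)}=0$, take $\vec p=\vec 0$ and $S=\emptyset$. Here $A=0$ or
$a+b\ge k$, so by~\eqref{eq:quadrant} the vector $C^{(k)}$ can be non-zero only at the pivot. Its
weight is thus at most $2$.

Otherwise the pivot is known. Let $S$ consist of the positions of $\Delta_k$ in row $a$ or column
$b$, so that $|S|\le2$. For $(i,j)\in\Delta_k$ with $i>a$ and $j>b$, the three entries of $A$
in~\eqref{eq:cross} belong to $A^{(<k)}$, and we set $\vec p(i,j)=C(i,j)$. We set $\vec p$ to zero
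elsewhere. By~\eqref{eq:quadrant}, $\vec p$ agrees with $C^{(k)}$ outside $S$, so the weight is
$|S|\le 2$.

In all cases we spend $\cO(1)$ steps on each of the at most $n$ positions of $\Delta_k$.
\end{proof}

\subsection{The Reduction to Sparse Recovery}

\begin{theorem}[Forbes--Shpilka]\label{thm:main}
Let $m\ge n\ge r\ge1$. For $0\le k\le n+m-2$, put $r_k=\min(r,k+1,n+m-k-1)$. Let $\cR_k$ be a set of
matrices vanishing outside $\Delta_k$, such that $\{R^{(k)}\}_{R\in\cR_k}$ is an
$r_k$-advice-sparse-recovery set. Then $\cR=\bigcup_k\cR_k$ is an $r$-low-rank-recovery set.

If each $\{R^{(k)}\}_{R\in\cR_k}$ has a recovery algorithm $\sr_k$ with running time $\tau_k$, then
Algorithm~\ref{alg:lrr} is a recovery algorithm for $\cR$ with running time
\[\cO\Big(rnm+\sum_{k=0}^{n+m-2}\big(\tau_k+n|\cR_k|\big)\Big).\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Recover a matrix $M$ of rank $\le r$ from $(\la M,R\ra)_{R\in\cR}$}\label{alg:lrr}
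\begin{algorithmic}[1]
\For{$k=0,\ldots,n+m-2$}
  \State for $t=0,\ldots,r-1$: compute $(\vec p_t,S_t)$ from $M_t^{(<k)}$\label{line:guess}
    \Comment{Lemma~\ref{lem:cross}\eqref{it:guess}}
  \State $\vec p\gets\sum_t\vec p_t$ and $S\gets\bigcup_tS_t$\label{line:add}
  \State $M_0^{(k)}\gets\vec p+\sr_k\big((\la M,R\ra-\la\vec p,R^{(k)}\ra)_{R\in\cR_k},\,S\big)$
    \label{line:correct}
  \State for $t=0,\ldots,r-2$: $M_{t+1}^{(k)}\gets M_t^{(k)}-C(M_t)^{(k)}$\label{line:update}
    \Comment{Lemma~\ref{lem:cross}\eqref{it:compute}}
\EndFor
\State \textbf{return} $M_0$
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $\rank(M)\le r$. Define $M_0=M$ and $M_{t+1}=M_t-C(M_t)$. By
Lemma~\ref{lem:cross}\eqref{it:rank} we have $M_r=0$, that is,
\[M=C(M_0)+\cdots+C(M_{r-1}).\]

\underline{Correctness:} We show by induction that round $k$ computes the $k$-diagonals of these
matrices $M_0,\ldots,M_{r-1}$. Suppose their earlier diagonals are known, which is vacuous for $k=0$.
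After Line~\ref{line:add}, consider
\[\vec x=M^{(k)}-\vec p=\sum_{t=0}^{r-1}\big(C(M_t)^{(k)}-\vec p_t\big).\]
Lemma~\ref{lem:cross}\eqref{it:guess} and Inequality~\eqref{eq:subadd} give $\wt_S(\vec x)\le2r$. As
also $\wt_S(\vec x)\le2|\Delta_k|$, we have $\wt_S(\vec x)\le2r_k$. Each $R\in\cR_k$ vanishes outside
$\Delta_k$, so the values passed to $\sr_k$ are $\la\vec x,R^{(k)}\ra$. Thus $\sr_k$ returns
$\vec x$, and Line~\ref{line:correct} computes $M_0^{(k)}$. By
Lemma~\ref{lem:cross}\eqref{it:compute}, Line~\ref{line:update} then computes
$M_1^{(k)},\ldots,M_{r-1}^{(k)}$ in turn. This completes the induction, so the output is $M$.

If no algorithms are given, let $\sr_k$ be the decoding function that exists by
Definition~\ref{def:advice}. The same argument expresses $M$ as a function of its measurements, so
$\cR$ is an $r$-low-rank-recovery set.

\underline{Running time:} We scan each diagonal of each $M_t$ when it is computed, and record the
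pivot once it appears. This scan and Lines~\ref{line:guess}, \ref{line:add} and~\ref{line:update}
take $\cO(rn)$ steps per round. Line~\ref{line:correct} takes $\cO(\tau_k+n|\cR_k|)$ steps. There are
fewer than $2m$ rounds.
\end{proof}

Ordinary sparse recovery, without the advice $S$, is a special case.

\begin{corollary}
Let $n\ge r\ge 1$, and let $\cV$ be a set of measurements from which every vector in $\F^n$ with at
most $2r$ non-zero entries can be recovered in time $\tau$. Then $n\times n$ matrices of rank $\le r$
can be recovered from at most $(2n-1)|\cV|$ measurements, each with at most $n$ non-zero entries, in
time $\cO(rn^2+n(\tau+n|\cV|))$.
\end{corollary}
\begin{proof}
Form $\cR_k$ by writing the first $|\Delta_k|$ coordinates of each $\vec v\in\cV$ along $\Delta_k$. A
vector $\vec x\in\F^{\Delta_k}$ with $\wt_S(\vec x)\le2r$ has at most $2r$ non-zero entries, and its
measurements are those that $\cV$ makes of $\vec x$ padded with zeros. So $\sr_k$ can ignore $S$ and
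run the algorithm for $\cV$. Now apply Theorem~\ref{thm:main}.
\end{proof}

When $\tau$ includes the time $n|\cV|$ to read $\cV$, or when $|\cV|=\cO(r)$, this is the bound
$\cO(rn^2+n\tau)$ quoted in the introduction of~\cite{FS12}.

\section{Explicit Measurements}\label{sec:explicit}

For completeness, we apply the theorem to the explicit measurements of~\cite{FS12}. The ideas in this
section are not new. The sparse-recovery step is Prony's method~\cite{Prony}, with erasures handled
as by Forney~\cite{For65}.

\begin{lemma}\label{lem:prony}
Let $(g_j)_{j\in\Delta}$ be distinct elements of $\F$. The vectors $(g_j^\ell)_{j\in\Delta}$, for
$0\le\ell<2r$, form an $r$-advice-sparse-recovery set with recovery time $\cO(r^3+r|\Delta|)$.
\end{lemma}
\begin{proof}
Let $\wt_S(\vec x)\le2r$. Put $E=\supp(\vec x)\setminus S$ and $e=\lfloor r-|S|/2\rfloor$, so that
$|E|\le e$. The measurements give $\Lambda(f)=\sum_jx_jf(g_j)$ for every polynomial $f(z)$ of degree
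$<2r$. Let $\sigma=\prod_{j\in S}(z-g_j)$, and find a non-zero polynomial $q$ of degree $\le e$
satisfying the linear equations
\[\Lambda(z^\ell\sigma q)=0\qquad(0\le\ell<e).\]
The degrees involved are at most $|S|+2e-1<2r$, and $\prod_{j\in E}(z-g_j)$ is a solution. For any
solution $q$, the vector $(x_j\sigma(g_j)q(g_j))_{j\in E}$ is in the kernel of an $e\times|E|$
Vandermonde matrix. It is therefore zero, so $q(g_j)=0$ for all $j\in E$. Hence $\vec x$ is supported
on $S\cup\{j:q(g_j)=0\}$. This set has size at most $|S|+e\le2r$, so a Vandermonde system yields
$\vec x$. Setting up and solving the two systems takes $\cO(r^3)$ steps, and evaluating $q$ at all
$g_j$ takes $\cO(r|\Delta|)$.
\end{proof}

\begin{corollary}
Let $m\ge n\ge2r\ge2$, and let $g\in\F$ have multiplicative order $\ge m$. Then matrices of rank
$\le r$ can be recovered
\begin{enumerate}
\item\label{it:sparse} from $2r(n+m-2r)$ explicit measurements, each with at most $n$ non-zero
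entries, in time $\cO(rnm+r^3m)$;
\item\label{it:rankone} from $2r(n+m-1)$ explicit measurements of rank 1, in time $\cO(rm^2+r^3m)$,
if $|\F|\ge n+m-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $D_{k,\ell}$ have the entry $g^{\ell j}$ at each $(i,j)\in\Delta_k$, and zeros elsewhere.

\underline{\eqref{it:sparse}:} Take $\cR_k=\{D_{k,\ell}:0\le\ell<\min(2r,|\Delta_k|)\}$. There are two
diagonals of each length $1,\ldots,2r-1$, so the total size is $2r(n+m-1)-2r(2r-1)=2r(n+m-2r)$. If
$|\Delta_k|<2r$, let $\sr_k$ solve a square Vandermonde system, and otherwise use
Lemma~\ref{lem:prony}. Then $\tau_k=\cO(r^3+rn)$, and Theorem~\ref{thm:main} applies.

\underline{\eqref{it:rankone}:} For $0\le\ell<2r$, the polynomial
$\sum_{i,j}M(i,j)z^i(g^\ell z)^j$ has coefficients $\la M,D_{k,\ell}\ra$, and each of its values is a
rank-1 measurement of $M$. Interpolate each of these polynomials from $n+m-1$ values, in
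$\cO(rm^2)$ steps altogether, and apply the first part.
\end{proof}

\section{Discussion}\label{sec:discuss}

\paragraph{Factored Output} Lemma~\ref{lem:cross} reads only the pivot row and pivot column of $A$. So
Algorithm~\ref{alg:lrr} needs to keep only the current diagonal, one row and one column of each
$M_t$, which is $\cO(r(n+m))$ field elements. At the end, these rows and columns describe $M$ as a sum
of at most $r$ matrices of rank 1.

\paragraph{Other Partitions} The correctness proof uses only that $i+j$ is strictly increasing in each
of $i$ and $j$. The level sets of any other integer-valued function with this property can serve as
the $\Delta_k$, with $r_k=\min(r,|\Delta_k|)$.

\paragraph{Noise} Forbes and Shpilka ask whether the reduction has a version that tolerates noise. Our
decoder tests entries for being exactly zero and divides by the first one that is not, so it does
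not answer this question.

\begin{thebibliography}{Wed34}

\bibitem[Beb00]{Beb00} M.~Bebendorf. Approximation of boundary element matrices.
\textit{Numerische Mathematik}, 86:565--589, 2000.

\bibitem[CP25]{CP25} A.~Couvreur and R.~Pratihar. Decoding rank metric Reed--Muller codes.
arXiv:2501.04766, 2025.

\bibitem[DPS17]{DPS17} J.-G.~Dumas, C.~Pernet and Z.~Sultan. Fast computation of the rank profile
matrix and the generalized Bruhat decomposition. \textit{Journal of Symbolic Computation}, 83, 2017.
arXiv:1601.01798.

\bibitem[FG15]{FG15} M.~A.~Forbes and V.~Guruswami. Dimension expanders via rank condensers. In
\textit{APPROX/RANDOM}, 2015. arXiv:1411.7455.

\bibitem[For65]{For65} G.~D.~Forney. On decoding BCH codes. \textit{IEEE Transactions on Information
Theory}, 11(4):549--557, 1965.

\bibitem[FR93]{FR93} G.-L.~Feng and T.~R.~N.~Rao. Decoding algebraic-geometric codes up to the
designed minimum distance. \textit{IEEE Transactions on Information Theory}, 39(1):37--45, 1993.

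\bibitem[FS12]{FS12} M.~A.~Forbes and A.~Shpilka. On identity testing of tensors, low-rank recovery
and compressed sensing. In \textit{STOC}, 2012. Numbering refers to the full version,
arXiv:1111.0663.

\bibitem[Pro95]{Prony} G.~de~Prony. Essai exp\'erimental et analytique. \textit{Journal de l'\'Ecole
Polytechnique}, 1:24--76, 1795.

\bibitem[Rot91]{Roth91} R.~M.~Roth. Maximum-rank array codes and their application to crisscross
error correction. \textit{IEEE Transactions on Information Theory}, 37(2):328--336, 1991.

\bibitem[Rot18]{Roth18} R.~M.~Roth. On decoding rank-metric codes over large fields. \textit{IEEE
Transactions on Information Theory}, 64(2):944--951, 2018.

\bibitem[Wed34]{Wed34} J.~H.~M.~Wedderburn. \textit{Lectures on Matrices}. American Mathematical
Society, 1934.

\end{thebibliography}

\end{document}
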